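\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\fcham}{\mathcal{C}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\half}[1]{\Sph_{#1}(\tfrac12)}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\cone}{cone}

\title{Distortion Gaps in Orbital Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sorting a vector, or passing from a symmetric matrix to its eigenvalues, identifies a space of orbits isometrically with a convex cone. We ask which other symmetry groups allow such a reduction with a small error. If a finite orthogonal group is not a reflection group, then every embedding of its orbit space in a Hilbert space has distortion at least $\sqrt2$, and this is sharp. For connected groups the distortion is either $1$ or at least a universal constant $c_*>1.025$, which is attained by an action of $Sp(2)\times Sp(1)$ on $\R^{16}$. Neither bound depends on the dimension. For general compact groups there is no gap, even among actions of $O(2)$ on $\R^4$, and we obtain a lower bound of the right order in terms of the smallest dihedral angle of the orbit space.
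\end{abstract}

\section{Introduction}

Much of the variational analysis of symmetric problems rests on one geometric fact. The distance between the permutation orbits of two vectors equals the distance between their nonincreasing rearrangements, and the distance between the orthogonal conjugacy classes of two symmetric matrices equals the distance between their ordered spectra. Lewis \cite{Lewis} built the theory of normal decomposition systems on this fact. Eberhard and Roshchina \cite{ER} showed that for a finite reflection group it allows projections onto invariant sets, including nonconvex sparsity constraints, to be computed inside a fundamental chamber. The groups for which the reduction is exact are known. The finite ones are the reflection groups \cite{EP,Steerneman}, and in general they are the polar groups whose Weyl group is generated by reflections \cite{Gichev,LT}. Cyclic shifts, relabellings of a graph and many other symmetries met in practice are not on this list. It is natural to ask whether the reduction survives beyond the list if we accept an error of a few per cent in the distances, and allow the rearrangement to be replaced by an arbitrary invariant map into a space of any dimension.

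The smallest possible error is measured by the Euclidean distortion of the orbit space, which has recently received much attention in signal processing and machine learning. Eriksson-Bique \cite{EB} proved that it is finite for finite groups. Mixon and Qaddura \cite{MQ} studied the isometric case, which amounts to positive definiteness of the kernel $\max_g\langle x,gy\rangle$. Cahill, Iverson and Mixon \cite{CIM} found the value $\sqrt2$ for real and complex phase retrieval, and $k\sin(\pi/2k)$ for the group of plane rotations of order $k$. Blum-Smith, Derksen, Mixon, Qaddura and Vose \cite{BDMQV} developed general tools and estimated the distortion for many further families; see also \cite{CIMW,Anderson}. We are not aware of an earlier result that keeps the distortion away from $1$ uniformly over groups and dimensions. Gap theorems of this kind are known for the curvature \cite{GLcurv} and the diameter \cite{GLLM} of quotients of spheres.

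In this paper we settle the question for all closed subgroups of the orthogonal group. The answer has three parts. For finite groups no value lies strictly between $1$ and $\sqrt2$ (Theorem~\ref{thm:finite}). For connected groups this statement is false, but there is still a gap, and we identify a representation that attains the smallest value above $1$ (Theorem~\ref{thm:connected}). For groups that are neither finite nor connected the values accumulate at $1$. This can only happen when the orbit spaces have dihedral angles tending to zero, and we find the exact order of the dependence (Theorem~\ref{thm:general}).

Our method is to magnify the orbit space until we reach a group that has no chamber, although all its slices at nonzero points do. The monotonicity of distortion under magnification is used in \cite{BDMQV}, and the estimate for shortest closed geodesics goes back to Gromov \cite{Gromov}. The proof for finite groups is elementary. For groups of positive dimension we rely on the classification of orbifold quotients of spheres due to Straume \cite{Straume} and Gorodski and Lytchak \cite{GL}.

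Section~\ref{sec:orbits} collects the basic notions, and Section~\ref{sec:finite} deals with finite groups. In Section~\ref{sec:small} we study the examples with small distortion, and in Section~\ref{sec:connected} we show that they account for all values below $\sqrt2$, in the sense that one of these geometries is always present. In Section~\ref{sec:constraints} we return to projections onto symmetric constraints.

Throughout, $V$ and $U$ are finite dimensional real inner product spaces, and $\Sph(V)$ is the unit sphere of $V$ with its angular metric. By $\half d$ we denote the sphere of radius $\frac12$ in $\R^{d+1}$ with its geodesic metric. The trivial group counts as a reflection group.

\section{Orbit spaces and their distortion}\label{sec:orbits}

Let $G\subset O(V)$ be a closed subgroup, with identity component $G^0$ and Lie algebra $\mathfrak g$. We write $\orbit(x)$ for the orbit and $C_G(x)$ for the stabiliser of $x$. The orbit space $V/G$ carries the metric
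$$
\dist_G(x,y)=\min_{g\in G}\|x-gy\|.
$$
For a metric space $X$ of diameter at most $\pi$, the Euclidean cone $\cone X$ consists of the points $sx$ with $s\ge0$ and $x\in X$, and the squared distance from $sx$ to $ty$ is $s^2+t^2-2st\cos\dist(x,y)$. Thus $V/G=\cone(\Sph(V)/G)$.

\begin{definition}
The distortion $c(Y)$ of a metric space $Y$ is the infimum of all $D\ge1$ for which there is a map $\phi$ from $Y$ to a Hilbert space with
\begin{equation}\label{eq:dist}
\dist(x,y)\le\|\phi(x)-\phi(y)\|\le D\dist(x,y)\qquad\forall\,x,y\in Y.
\end{equation}
We write $c(G)=c(V/G)$.
\end{definition}

We call $G$ an {\em Eaton group} if some closed convex cone $\fcham$ meets every orbit and satisfies $\langle x,gy\rangle\le\langle x,y\rangle$ for all $x,y\in\fcham$ and $g\in G$. These are the groups of Eaton triples, or of normal decomposition systems. For such a group $\orbit(x)\cap\fcham$ is a single point $\check x$, and $\dist_G(x,y)=\|\check x-\check y\|$. Hence $c(G)=1$.

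Recall that $G$ is {\em polar} if some subspace $\Sigma$, called a section, meets every orbit and does so orthogonally. The elements of $G$ that preserve $\Sigma$ induce on it a finite group, the {\em Weyl group}. The following facts are known; see \cite{PT,Gichev} and \cite[Theorems 2.2 and 6.1]{LT}.

\begin{lemma}\label{lem:polar}
The group $G$ is polar if and only if $G^0$ is. In that case $V/G$ is isometric to $\Sigma/\Gamma$, where $\Gamma$ is the Weyl group of a section $\Sigma$. The group $G$ is an Eaton group if and only if it is polar and $\Gamma$ is a reflection group. The finite Eaton groups are the reflection groups, and the connected ones are the connected polar groups.
\end{lemma}

In particular, adding or removing a summand of $V$ on which $G$ acts trivially does not affect the Eaton property.

Let $\nu_x=(\mathfrak gx)^\perp$ be the normal space to $\orbit(x)$ at $x$. The {\em slice group} $G_x$ is the image of $C_G(x)$ in $O(\nu_x)$. We use two standard consequences of the slice theorem \cite{Bredon}. Up to orthogonal equivalence there are only finitely many slice groups. Moreover, the slice group of $G_x$ at $u\in\nu_x$ is equivalent to $G_{x+tu}$ for small $t>0$. The next result is also known (compare \cite{BDMQV}), and we include the short proof.

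\begin{lemma}\label{lem:slice}
The tangent cone of $V/G$ at the orbit of $x$ is $\nu_x/G_x$, and $c(G_x)\le c(G)$.
\end{lemma}
\begin{proof}
A point of any orbit that is nearest to $x$ lies in $x+\nu_x$. So for the first claim it suffices to show that
\begin{equation}\label{eq:blowup}
\lim_{t\downarrow0}t^{-1}\dist_G(x+tu,x+tv)=\dist_{G_x}(u,v)\qquad\forall\,u,v\in\nu_x.
\end{equation}
The quotient on the left never exceeds the right hand side. Let $t_j\downarrow0$, and let $g_j$ minimise $\|x+t_ju-g(x+t_jv)\|$ over $g\in G$. Then $\|g_jx-x\|=O(t_j)$. Along a subsequence $g_j\to h\in C_G(x)$ and $(g_jx-x)/t_j\to w$, where $w$ is tangent to the submanifold $\orbit(x)$. Along this subsequence the quotient tends to $\|u-hv-w\|\ge\|u-hv\|$, which proves \eqref{eq:blowup}.

If $\phi$ satisfies \eqref{eq:dist} on $V/G$, then by \eqref{eq:blowup} an ultralimit of the maps $u\mapsto(\phi(x+t_ju)-\phi(x))/t_j$ satisfies \eqref{eq:dist} on $\nu_x/G_x$. Its target is again a Hilbert space.
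\end{proof}

\begin{definition}
A closed group $K\subset O(U)$ is critical if it is not an Eaton group, but $K_u$ is an Eaton group for every $u\ne0$.
\end{definition}

\begin{lemma}\label{lem:critical}
If $G$ is not an Eaton group, then some slice group of $G$ restricts to a critical group $K$ on the orthogonal complement $U$ of its fixed vectors. We have $c(K)\le c(G)$, and up to a trivial summand every slice group of $K$ is a slice group of $G$.
\end{lemma}
\begin{proof}
Among the slice groups that are not Eaton groups, and $G_0=G$ is one of them, choose one with the least $\dim U$. The last two claims follow from Lemma~\ref{lem:slice} and the slice theorem. For $0\ne u\in U$ the group $K_u$ acts on a subspace of $U$ and fixes $u$. By minimality it is an Eaton group.
\end{proof}

All our lower bounds come from three classical inequalities.

\begin{lemma}\label{lem:ineq}
Any four points $a,b,a',b'$ of a Hilbert space satisfy
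\begin{align}
\|a-a'\|^2+\|b-b'\|^2&\le\|a-b\|^2+\|b-a'\|^2+\|a'-b'\|^2+\|b'-a\|^2,\label{eq:quad}\\
\|a-a'\|\,\|b-b'\|&\le\|a-b\|\,\|a'-b'\|+\|b-a'\|\,\|b'-a\|.\label{eq:ptolemy}
\end{align}
For any $D$-Lipschitz curve $\gamma$ of period $\ell$ there is a $t$ with
\begin{equation}\label{eq:wirtinger}
\|\gamma(t+\ell/2)-\gamma(t)\|\le D\ell/\pi.
\end{equation}
\end{lemma}
\begin{proof}
The two sides of \eqref{eq:quad} differ by $\|a+a'-b-b'\|^2$, and \eqref{eq:ptolemy} is Ptolemy's inequality. If $\gamma$ has Fourier coefficients $\gamma_j$, the mean square of the left hand side of \eqref{eq:wirtinger} is $4\sum_{j\text{ odd}}\|\gamma_j\|^2\le4\sum_jj^2\|\gamma_j\|^2\le(D\ell/\pi)^2$.
\end{proof}

\section{Finite groups}\label{sec:finite}

Our aim in this section is to show that reflection groups are isolated among all finite groups, whatever the dimension.

\begin{theorem}\label{thm:finite}
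Let $G\subset O(V)$ be a finite group that is not a reflection group. Then $c(G)\ge\sqrt2$. More precisely, let $W$ be the subgroup generated by the reflections in $G$, and let $p$ be the least prime factor of $[G:W]$. Then
$$
c(G)\ge p\sin\frac{\pi}{2p}.
$$
\end{theorem}

By the values computed in \cite{CIM}, equality holds for $\{\pm I\}$ in every dimension at least two, and for the group of plane rotations of order $p$. So the bound is sharp for every prime.

We need one algebraic and one geometric lemma.

\begin{lemma}\label{lem:free}
Let $\Gamma\subset O(U)$ be a finite group in which the stabiliser of every nonzero vector is a reflection group. Then either $\Gamma$ is a reflection group, or it acts freely on $\Sph(U)$.
\end{lemma}
\begin{proof}
If the action is not free, then the normal subgroup $W$ generated by the reflections in $\Gamma$ is nontrivial. The group $\Gamma$ permutes the chambers of $W$, and $W$ does so transitively. Hence $\Gamma=W\Gamma'$, where $\Gamma'$ consists of the elements that preserve a fixed chamber $\fcham$. Let $x$ be the sum of the unit roots that are positive on the interior of $\fcham$. Then $x\ne0$ and $\Gamma'$ fixes $x$. Therefore $\Gamma'\subset C_\Gamma(x)\subset W$, and $\Gamma=W$.
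\end{proof}

By a {\em circle of length $\ell$} in a metric space we mean an isometric copy of $\R/\ell\mathbb Z$.

\begin{lemma}\label{lem:circle}
The following statements are true.
\begin{itemize}
\item[(i)] If a nontrivial finite group $\Gamma$ acts freely by isometries on a compact geodesic space $Y$, then $Y/\Gamma$ contains a circle of length
$$
\ell=\min\{\dist(y,gy)\mid y\in Y,\ g\in\Gamma,\ g\ne1\}.
$$
\item[(ii)] If $X$ contains a circle of length $\ell\le\pi$, then
$$
c(\cone X)\ge\frac{2\pi}{\ell}\sin\frac\ell4\ge\sqrt2.
$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $(y,g)$ attain the minimum in (i). Join $y$ to $gy$ by a geodesic $\sigma:[0,\ell]\to Y$, and extend it to $\R$ by $\sigma(t+\ell)=g\sigma(t)$. Since $\dist(\sigma(t),\sigma(t+\ell))\ge\ell$, the curve is minimising on every interval of length $\ell$. If $|s-t|\le\ell/2$ and $h\ne1$, then
$$
\dist(h\sigma(s),\sigma(t))\ge\dist(h\sigma(s),\sigma(s))-|s-t|\ge\ell-|s-t|\ge|s-t|.
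$$
So the images of $\sigma(s)$ and $\sigma(t)$ in $Y/\Gamma$ are at distance $|s-t|$, and (i) follows.

For (ii), place the circle at unit distance from the vertex of the cone. Its opposite points are then at distance $2\sin(\ell/4)$. A map satisfying \eqref{eq:dist} takes it to a $D$-Lipschitz curve, so \eqref{eq:wirtinger} gives $2\sin(\ell/4)\le D\ell/\pi$. The resulting bound decreases in $\ell$ and equals $\sqrt2$ at $\ell=\pi$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:finite}.}
By Lemma~\ref{lem:critical} some stabiliser $C_G(x)$ restricts faithfully to a critical group $K\subset O(U)$. Here $\dim U\ge2$, since both subgroups of $O(1)$ are reflection groups. By Lemma~\ref{lem:free} the group $K$ acts freely on $\Sph(U)$, so $C_G(x)$ contains no reflection. The group $C_G(x)\cap W=C_W(x)$ is generated by reflections \cite[Section 1.12]{Humphreys}, and is therefore trivial. Hence $|K|$ divides $[G:W]$, and $K$ contains an element of prime order $q\ge p$. Some power of this element has the eigenvalue $e^{2\pi i/q}$, and so moves a unit vector by the angle $2\pi/q$. Lemma~\ref{lem:circle} now applies with $\ell\le2\pi/p$, and gives $c(G)\ge c(K)\ge p\sin(\pi/2p)\ge\sqrt2$.\qed

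\section{Groups with small distortion}\label{sec:small}

Groups of positive dimension can have distortion strictly between $1$ and $\sqrt2$. We describe two constructions.

For integers $1\le p\le q$, let $G(p,q)$ be the group acting on $\Cx^2=\R^4$ that is generated by complex conjugation and the maps
$$
(z_1,z_2)\mapsto(az_1,bz_2),\qquad|a|=|b|=1,\quad a^pb^q=1.
$$
The orbit of $z$ is determined by $r_1=|z_1|$, $r_2=|z_2|$ and, when $r_1r_2\ne0$, by the angle $\psi=|\operatorname{Arg}(z_1^pz_2^q)|\in[0,\pi]$. At nonzero points of the two coordinate axes the slice groups are dihedral reflection groups of orders $2q$ and $2p$. Off the axes they are generated by one reflection if $\psi\in\{0,\pi\}$, and are trivial otherwise. If $p$ and $q$ are coprime, then $G(p,q)$ is isomorphic to $O(2)$.

\begin{proposition}\label{prop:pq}
We have
$$
1+\frac1{4q^2}\le c(G(p,q))^2\le1+\frac{\pi^2}{4p^2},\qquad c(G(1,2))^2\ge\frac54.
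$$
The upper bound is realised by a map $\phi$ with $\phi(z)\in\orbit(z)$ for all $z$.
\end{proposition}
\begin{proof}
Consider the orbits of
$$
a=(2r_1,0),\quad a'=(0,2r_2),\quad b=(r_1,r_2),\quad b'=(r_1e^{i\pi/p},r_2),
$$
and let $r^2=r_1^2+r_2^2$. The four sides of the quadrilateral $aba'b'$ have length $r$, and the diagonal $aa'$ has length $2r$. The other diagonal has length $\delta$, where
$$
\delta^2=\min\{4r_1^2\sin^2(\alpha/2)+4r_2^2\sin^2(\beta/2)\mid p\alpha+q\beta\equiv\pi\bmod2\pi\}.
$$
By \eqref{eq:quad} the squared distortion is at least $1+\delta^2/4r^2$. We may take $|\alpha|,|\beta|\le\pi$, and then one of $|\alpha|,|\beta|$ is at least $\pi/2q$. For $r_1=r_2=1$ this gives $\delta^2\ge4\sin^2(\pi/4q)\ge2/q^2$, which proves the first lower bound. For $(p,q)=(1,2)$ take $r_1=1$ and $r_2=\sqrt2$. Then $\delta^2=\min_\beta4(\cos^2\beta-\cos\beta+1)=3$ and $r^2=3$, which proves the second.

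For the upper bound write $(r_1/p,r_2/q)=R(\cos t,\sin t)$ and $\tau=\psi-\pi/2$, and define
$$
\phi(z)=(r_1e^{i\alpha_1},r_2e^{i\alpha_2}),\qquad p\alpha_1=\frac\pi2+\tau\sin^2t,\quad q\alpha_2=\tau\cos^2t.
$$
This map is invariant and extends continuously to the axes. Since $p\alpha_1+q\alpha_2=\psi$, we have $\phi(z)\in\orbit(z)$, which gives the left inequality in \eqref{eq:dist}. Where $z_1^pz_2^q$ is not real, $\phi$ is smooth and
$$
\|d\phi\|^2=dr_1^2+dr_2^2+R^2\sin^2t\cos^2t\,d\tau^2+\tau^2R^2\sin^2(2t)\,dt^2.
$$
Writing $z_j=r_je^{i\beta_j}$, we have
$$
R\sin t\cos t\,d\tau=\pm(r_1\sin t\,d\beta_1+r_2\cos t\,d\beta_2).
$$
By the Cauchy--Schwarz inequality the first three terms in $\|d\phi\|^2$ add up to at most $\|dz\|^2$. The last is at most $(\pi^2/4p^2)\|dz\|^2$, because $|\tau|\le\pi/2$ and $R^2dt^2\le dr_1^2/p^2+dr_2^2/q^2$. A generic segment meets the set $\{\operatorname{Im}z_1^pz_2^q=0\}$ in finitely many points, so $\phi$ is Lipschitz on $\Cx^2$ with constant $(1+\pi^2/4p^2)^{1/2}$. Together with invariance this gives the right inequality in \eqref{eq:dist}.
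\end{proof}

The second construction leads to cones over convex subsets of $\half d$. We first record a general bound for such cones.

\begin{lemma}\label{lem:disc}
If $X$ contains an isometric copy of a disc of radius $\rho\le\pi/4$ in $\half2$, then $c(\cone X)^2\ge1+\frac18\sin^22\rho$.
\end{lemma}
\begin{proof}
Two points of $\half2$ at geodesic distance $\theta$ span a chord of length $\sin\theta$ in $\R^3$. At unit distance from the vertex of the cone their squared distance is $F(\sin^2\theta)$, where $F(y)=2-2\sqrt{1-y}$. Inscribe a Euclidean square in the boundary of the disc. Its sides have squared length $y=\frac12\sin^22\rho$ and its diagonals have squared length $2y$. By \eqref{eq:quad},
$$
c(\cone X)^2\ge\frac{F(2y)}{2F(y)}=\frac{1+\sqrt{1-y}}{1+\sqrt{1-2y}}\ge1+\frac y4.
$$
\end{proof}

Let $T\subset\half2$ be the triangle with angles $\pi/2$, $\pi/2$ and $\pi/3$. It is a chamber of the reflection group of type $A_1\times A_2$. We set
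$$
c_*=c(\cone T).
$$
Let $G_*\subset O(16)$ be the connected group acting on $2\times2$ quaternionic matrices by $Z\mapsto gZh^{-1}$, where $g\in Sp(2)$ and $h$ belongs to the irreducible subgroup $Sp(1)\subset Sp(2)$.

\begin{proposition}\label{prop:triangle}
We have $c(G_*)=c_*$ and $1.025<c_*<1.1$.
\end{proposition}
\begin{proof}
The orbit space of $G_*$ is known \cite{Straume,GL}, and can be found as follows. For a unit matrix $Z$ write $A=Z^*Z=\frac12I+a$, where $a$ is traceless. Identify the traceless Hermitian matrices with $\R^5$, normed so that $a$ has eigenvalues $\pm\|a\|$. Then $\tilde a=(a,\sqrt{\det A})$ runs through a hemisphere of $\half5$. The maximum of $\langle Z,gZ'\rangle$ over $Sp(2)$ is the sum of the two singular values of $Z'Z^*$, and its square is
$$
\operatorname{Re}\operatorname{tr}(AA')+2\sqrt{\det A\det A'}=\tfrac12+2\langle\tilde a,\tilde a'\rangle.
$$
This is the squared cosine of the distance from $\tilde a$ to $\tilde a'$. So the quotient of the unit sphere by $Sp(2)$ is the hemisphere. The factor $Sp(1)$ acts on $\R^5$ as $SO(3)$ acts on traceless symmetric $3\times3$ matrices, with chambers of angle $\pi/3$. Hence $\Sph(\R^{16})/G_*=T$.

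By the Hopf map, $\cone\half2$ is the quotient of $\Cx^2$ by the unit scalars, with $\dist(z,w)^2=\|z\|^2+\|w\|^2-2|w^*z|$. In this model $\cone T$ consists of the points $(r_1,r_2e^{i\psi})$ with $0\le r_2\le r_1$ and $0\le\psi\le\pi/3$. Let $\omega=e^{i\pi/3}$, and apply \eqref{eq:ptolemy} to the images of
$$
a=(2,2),\quad b=(3,1),\quad a'=(3,\omega),\quad b'=(2,2\omega).
$$
We obtain
$$
c_*^2\ge\frac{18-4\sqrt{13}}{2+\sqrt{(16-8\sqrt3)(20-2\sqrt{91})}}=1.05067\ldots>1.025^2.
$$

The triangle $T$ lies in its circumscribed disc, whose radius $\rho$ satisfies $\cos2\rho=\sin2\rho\cos(\pi/6)$, that is, $\cos2\rho=\sqrt{3/7}$. After a unitary change of coordinates, the cone over this disc is the geodesically convex set $\{r_2\le r_1\tan\rho\}$. Send each of its points to the representative $(r_1,r_2e^{i\psi})\in\Cx^2$. This does not decrease distances. The line elements of the quotient and of the image are
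$$
dr_1^2+dr_2^2+\frac{r_1^2r_2^2}{r_1^2+r_2^2}\,d\psi^2\qquad\text{and}\qquad dr_1^2+dr_2^2+r_2^2\,d\psi^2.
$$
Hence $c_*^2\le1/\cos^2\rho=2/(1+\sqrt{3/7})<1.21$.
\end{proof}

\section{Connected groups}\label{sec:connected}

We now show that no connected group comes closer than $G_*$ to being an Eaton group without being one.

\begin{theorem}\label{thm:connected}
Let $G\subset O(V)$ be a closed connected group. Either $G$ is an Eaton group, and $c(G)=1$, or
$$
c(G)\ge c_*>1.025.
$$
The value $c_*$ is attained by $G_*$.
\end{theorem}

The proof consists of a description of all critical groups, connected or not. The slice groups of $L\subset O(U)$ at nonzero points are all polar exactly when $\Sph(U)/L$ is a Riemannian orbifold \cite{LyT}. The connected groups with this property were classified in \cite{GL}, the case of two-dimensional $\Sph(U)/L$ being due to Straume \cite{Straume}. We need only the following summary of their lists.

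\begin{lemma}[\cite{Straume,GL}]\label{lem:GL}
Let $L\subset O(U)$ be a closed connected group that is not polar, but whose slice groups at all nonzero points are polar. Then one of the following holds:
\begin{itemize}
\item[(a)] $L$ is isomorphic to $U(1)$ or $SU(2)$, and every nonzero vector has a finite stabiliser;
\item[(b)] $\Sph(U)/L$ is isometric to a chamber in $\half d$, $2\le d\le5$, of a reflection group of type $A_1$, $A_1^2$, $A_1^3$ or $A_1\times A_2$;
\item[(c)] $\Sph(U)/L$ is isometric to the half teardrop $\Sph(\Cx^2)/G(1,2)$.
\end{itemize}
\end{lemma}

Slice groups of connected groups need not be connected, so we need a substitute for connectedness that passes to slices. Call an orbit {\em special} if its slice group is generated by a single reflection. A connected group acting on a vector space has no special orbits \cite[Chapter IV, Theorem 3.12]{Bredon}.

\begin{proposition}\label{prop:list}
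For every critical group $K\subset O(U)$ at least one of the following holds:
\begin{itemize}
\item[(i)] $c(K)\ge\sqrt2$;
\item[(ii)] $\Sph(U)/K$ is isometric to $\Sph(\Cx^2)/G(p,q)$ for some $p\le q$;
\item[(iii)] $\Sph(U)/K$ is isometric to a chamber in $\half d$, $2\le d\le5$, of a finite reflection group $\Gamma$.
\end{itemize}
If $K$ has no special orbits, then we may require $(p,q)=(1,2)$ in (ii), and that $\Gamma$ in (iii) has one of the four types in Lemma~\ref{lem:GL}(b).
\end{proposition}
\begin{proof}
If $K$ is polar, then its Weyl group is not a reflection group, and (i) follows from Lemma~\ref{lem:polar} and Theorem~\ref{thm:finite}. Otherwise $L=K^0$ satisfies the hypotheses of Lemma~\ref{lem:GL}, because polarity depends only on the identity component.

We will use the following observation.
\begin{itemize}
\item[$(*)$] If at the orbit of $x\ne0$ the tangent cone of $U/L$ is a Euclidean space and that of $U/K$ is a half-space, then the $K$-orbit of $x$ is special.
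\end{itemize}
Indeed, a unit vector in $\nu_x/L_x$ can be at distance $2$ from another one only if it is fixed by $L_x$. So $L_x$ is trivial and $K_x$ is finite. Being an Eaton group, $K_x$ is a reflection group, and its chamber has a single wall.

{\em Case (a).} All the groups $K_x$ with $x\ne0$ are finite, and hence are reflection groups. Every nonzero element of the Lie algebra $\mathfrak l$ of $L$ is invertible on $U$. In particular, if $L=SU(2)$, then $U$ has no zero weight. It is then a sum of complex irreducible representations of even complex dimension, and $4$ divides $\dim U$.

Suppose first that $K_x$ is trivial for all $x\ne0$. By the slice theorem and the connectedness of $\Sph(U)$, the stabilisers $C_L(x)$ of all nonzero vectors are conjugate. They are in fact trivial. For $U(1)$ this holds because the action is faithful. For $SU(2)$ take a vector of weight one. Its stabiliser is finite and is normalised by the maximal torus, so it lies in that torus and is trivial. Thus $L$ acts freely on $\Sph(U)$, all weights are $\pm1$, and $Y=\Sph(U)/L$ is a complex or quaternionic projective space of diameter $\pi/2$. It is not a point, since $L$ is not polar.

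The finite group of isometries of $Y$ induced by $K$ acts freely, because an element with a fixed point has trivial differential there. If this group is nontrivial, Lemma~\ref{lem:circle} gives (i). If it is trivial, a real projective line in $Y$ is a circle of length $\pi$, and again (i) holds.

Now suppose that some $s\in C_K(x)$, $x\ne0$, acts on $\nu_x$ as a reflection. A generic point of its mirror in $\nu_x$ gives a special orbit of $K$, so the last sentence of the proposition does not concern this subcase. Let $F\subset U$ be the fixed space of $s$. The action of $s$ on $\mathfrak lx$ is equivalent to its action on $\mathfrak l$ by conjugation. Hence $F$ has codimension at most $2$ for $U(1)$. It has codimension at most $3$ for $SU(2)$, whose automorphisms act on $\mathfrak l$ as rotations.

If $s$ commuted with $L$, it would be a reflection of $U$, and $L$ would fix its normal vector. So there is $\xi\in\mathfrak l$ with $s\xi s^{-1}\ne\xi$. For $0\ne u\in F$ we have
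$$
s\xi u-\xi u=(s\xi s^{-1}-\xi)u\ne0.
$$
Thus $F\cap\xi F=\{0\}$ and $\dim U\le2\operatorname{codim}F$. For $SU(2)$ this forces $U=\Cx^2$, where the action is polar. So $L=U(1)$, and it acts on $U=\Cx^2$ with two positive weights. If the weights are equal, then $\Sph(U)/L=\half2$, and the argument of case (b) below applies with $W$ trivial.

If the weights differ, then $K$ preserves both coordinate axes. An element of $K$ that commutes with $L$ is a diagonal unitary map. An element that inverts $L$ is such a map composed with complex conjugation. After rotating the coordinates we may assume that $s$ is complex conjugation. The diagonal unitary maps in $K$ form a closed one-dimensional subgroup of the torus, and this is the kernel of a character $(a,b)\mapsto a^pb^{-q}$ with $p,q>0$. Conjugating the second coordinate, and swapping the two if necessary, turns $K$ into $G(p,q)$. So (ii) holds.

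{\em Case (b).} Let $Y=\Sph(U)/L$ be a chamber of the reflection group $W$ in $\half d$. The isometries of $Y$ induced by $K$ extend to orthogonal maps of $\R^{d+1}$. These maps permute the walls of $Y$, and so normalise $W$. Together with $W$ they generate a finite group $\Gamma$, and $\Sph(U)/K=\half d/\Gamma$.

The tangent cone of $U/K$ over a point $y\in\half d$ is $\R^{d+1}/C_\Gamma(y)$. By Lemma~\ref{lem:slice} and criticality it has distortion $1$, so $C_\Gamma(y)$ is a reflection group by Theorem~\ref{thm:finite}. If $\Gamma$ is not a reflection group, Lemmas~\ref{lem:free} and~\ref{lem:circle} give (i). Otherwise (iii) holds. If moreover $\Gamma\ne W$, then some mirror of $\Gamma$ meets the interior of $Y$, and $(*)$ gives a special orbit over a generic point of this mirror.

{\em Case (c).} The surface $Y=\Sph(\Cx^2)/G(1,2)$ has exactly one corner. Every isometry of $Y$ fixes the corner, and is determined by its action on the arc of directions there. So the only nontrivial isometry is the reflection $\psi\mapsto\pi-\psi$, which is induced by $G(2,4)$. Hence (ii) holds with $(p,q)$ equal to $(1,2)$ or $(2,4)$. In the second case $(*)$ gives special orbits over the curve $\psi=\pi/2$.
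\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:connected}.}
Suppose that $G$ is not an Eaton group, and let $K$ be the critical group given by Lemma~\ref{lem:critical}. Since $G$ has no special orbits, neither does $K$. We apply Proposition~\ref{prop:list}. In cases (i) and (ii), Propositions~\ref{prop:pq} and~\ref{prop:triangle} give
$$
c(K)\ge\sqrt5/2>1.1>c_*.
$$
In case (iii) the chamber contains an isometric copy of $T$. This is clear for the type $A_1\times A_2$. For the other three types the chamber contains an octant of $\half2$, which contains $T$. So $c(G)\ge c(K)\ge c_*$ in every case. The remaining claims are in Proposition~\ref{prop:triangle}.\qed

\subsection{Arbitrary compact groups}

Proposition~\ref{prop:pq} shows that two connected components are enough to destroy the gap. The orbit spaces in those examples have very sharp edges, and we show that this is unavoidable.

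Let $m(G)$ be the largest integer $m\ge2$ such that some tangent cone of $V/G$ is the product of a Euclidean space and a planar wedge of angle $\pi/m$. If there is no such integer, let $m(G)=2$. This number is finite, since there are finitely many slice groups.

\begin{theorem}\label{thm:general}
Let $G\subset O(V)$ be a closed group that is not an Eaton group. Then
$$
c(G)^2\ge1+\frac1{900\,m(G)^2}.
$$
For every $m\ge2$ there is a group $G\subset O(4)$, isomorphic to $O(2)$, with $m(G)=m$ and $1<c(G)^2\le1+\pi^2/m^2$.
\end{theorem}
\begin{proof}
The second claim is Proposition~\ref{prop:pq} for $G(m-1,m)$. For the first, let $m=m(G)$ and take $K$ from Lemma~\ref{lem:critical}, so that $m(K)\le m$ and $c(K)\le c(G)$. We go through the cases of Proposition~\ref{prop:list}. In case (i) there is nothing to prove. In case (ii) we have $q\le m$, and Proposition~\ref{prop:pq} gives $c(K)^2\ge1+1/4m^2$.

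In case (iii) we may assume that $\Gamma$ is nontrivial, since $\half d$ contains a circle of length $\pi$. As $d\ge2$, any two walls of the chamber meet in a face of codimension two, so all its dihedral angles are at least $\pi/m$. Let $h$ be the largest Coxeter number of an irreducible factor of $\Gamma$. The Coxeter number is $2$ for $A_1$, it is $j$ for the dihedral group with angle $\pi/j$, and it is $30$ for $H_4$, which has an angle $\pi/5$. For all other irreducible groups of rank at most $6$ it is at most $12$. Hence $h\le6m$.

The least eigenvalue of the Gram matrix of the unit simple roots $u_i$ is $1-\cos(\pi/h)$ \cite{Coxeter}, which is at least $2/h^2$. There are at most six of these roots, so the vector $x$ in their span with $\langle x,u_i\rangle=1$ for all $i$ satisfies $\|x\|^2\le3h^2$. The chamber in $\half d$ contains the ball about $x/2\|x\|$ of radius $\rho$, where $\sin2\rho=1/\|x\|$. By Lemma~\ref{lem:disc},
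$$
c(K)^2\ge1+\frac1{24h^2}\ge1+\frac1{864m^2}.
$$
\end{proof}

\begin{remark}
The three theorems remain true if the map $\phi$ in \eqref{eq:dist} may take values in an arbitrary Hadamard space, the usual setting of geodesically convex optimisation. Indeed, Lemma~\ref{lem:ineq} holds in such spaces by Reshetnyak's majorisation theorem, and Lemma~\ref{lem:slice} holds because their class is closed under rescaling and ultralimits \cite{AKP}. No other property of the target was used in the lower bounds. The constant $c_*$ is then defined with the new targets, and it still lies between $1.025$ and $1.1$.
\end{remark}

\section{Symmetric constraints and compressed sensing}\label{sec:constraints}

In \cite{ER} the projection onto a sparsity constraint is found by sorting the absolute values of the coordinates, projecting inside the chamber, and undoing the sort. One preprocessing map serves all constraints with the given symmetry. The distortion measures exactly how well this can be done for another group.

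\begin{lemma}\label{lem:transfer}
Let $\phi$ be a $G$-invariant map from $V$ to a Hilbert space. Then \eqref{eq:dist} holds on $V/G$ if and only if
\begin{equation}\label{eq:transfer}
\dist(x,C)\le\dist(\phi(x),\phi(C))\le D\dist(x,C)
\end{equation}
for every $x\in V$ and every nonempty closed $G$-invariant set $C$.
\end{lemma}
\begin{proof}
We have $\dist(x,C)=\inf_{y\in C}\dist_G(x,y)$, so \eqref{eq:dist} implies \eqref{eq:transfer}. For the converse take $C=\orbit(y)$.
\end{proof}

\begin{corollary}\label{cor:exact}
Suppose that some invariant map satisfies \eqref{eq:transfer}, where either $G$ is finite and $D<\sqrt2$, or $G$ is connected and $D<c_*$. Then $G$ is an Eaton group, so the map $x\mapsto\check x$ satisfies \eqref{eq:transfer} with $D=1$.
\end{corollary}

For these groups a sufficiently good approximate rule for distances therefore brings with it the whole exact calculus of conjugates and subdifferentials in \cite{Lewis}.

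The only permutation matrices that are reflections are the transpositions. By Corollary~\ref{cor:exact}, a group of coordinate permutations admits $D<\sqrt2$ if and only if it is the product of the full symmetric groups of its orbits on the coordinates. This excludes cyclic shifts of three or more coordinates, permutations of two or more ordered blocks of length at least two, and simultaneous permutations of the rows and columns of a square matrix of order at least two. Block sparsity regains an exact rule if the constraints are also invariant under all orthogonal maps of each block, since sorting the norms of the blocks is then an isometry of the orbit space.

The groups of Section~\ref{sec:small} behave differently. Let $\phi$ be the map of Proposition~\ref{prop:pq}, and write $\phi(x)=gx$. If $y$ is a nearest point of $\phi(C)$ to $\phi(x)$, then $g^{-1}y\in C$ and
$$
\|x-g^{-1}y\|\le(1+\pi^2/4p^2)^{1/2}\dist(x,C).
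$$
So for large $p$ the group $G(p,q)$ has an almost exact projection rule, although it is not an Eaton group.

We have identified $c_*$ as the distortion of one explicit three-dimensional cone, but we have not computed its numerical value. We also leave open the classification of all groups that attain equality in Theorems~\ref{thm:finite} and~\ref{thm:connected}.

\begin{thebibliography}{99}

\bibitem{AKP} S. Alexander, V. Kapovitch and A. Petrunin. {\em Alexandrov Geometry: Foundations}. American Mathematical Society, 2024.

\bibitem{Anderson} C. Anderson. Bilipschitz polarization of orthogonal quotients. arXiv:2612.00493, 2026.

\bibitem{BDMQV} B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.

\bibitem{Bredon} G. E. Bredon. {\em Introduction to Compact Transformation Groups}. Academic Press, 1972.

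\bibitem{CIM} J. Cahill, J. W. Iverson and D. G. Mixon. Towards a bilipschitz invariant theory. {\em Appl. Comput. Harmon. Anal.}, 72:101669, 2024.

\bibitem{CIMW} J. Cahill, J. W. Iverson, D. G. Mixon and N. Willey. Approximation theorems in bilipschitz invariant theory. arXiv:2603.23643, 2026.

\bibitem{Coxeter} H. S. M. Coxeter. The product of the generators of a finite group generated by reflections. {\em Duke Math. J.}, 18:765--782, 1951.

\bibitem{EP} M. L. Eaton and M. D. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. {\em Ann. Probab.}, 5:829--860, 1977.

\bibitem{ER} A. Eberhard and V. Roshchina. Orbital geometry in optimisation. arXiv:1410.7940, 2014.

\bibitem{EB} S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. {\em Geom. Topol.}, 22:1961--2026, 2018.

\bibitem{Gichev} V. M. Gichev. Polar representations of compact groups and convex hulls of their orbits. {\em Differential Geom. Appl.}, 28:608--614, 2010.

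\bibitem{GLLM} C. Gorodski, C. Lange, A. Lytchak and R. A. E. Mendes. A diameter gap for quotients of the unit sphere. {\em J. Eur. Math. Soc.}, 25:3767--3793, 2023.

\bibitem{GL} C. Gorodski and A. Lytchak. Isometric actions on spheres with an orbifold quotient. {\em Math. Ann.}, 365:1041--1067, 2016.

\bibitem{GLcurv} C. Gorodski and A. Lytchak. The curvature of orbit spaces. {\em Geom. Dedicata}, 190:135--142, 2017.

\bibitem{Gromov} M. Gromov. {\em Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.

\bibitem{Humphreys} J. E. Humphreys. {\em Reflection Groups and Coxeter Groups}. Cambridge University Press, 1990.

\bibitem{LT} G. Larotonda and T.-Y. Tam. Eaton triples, polar representations, and Lie triple systems. arXiv:2611.10859, 2026.

\bibitem{Lewis} A. S. Lewis. Group invariance and convex matrix analysis. {\em SIAM J. Matrix Anal. Appl.}, 17:927--949, 1996.

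\bibitem{LyT} A. Lytchak and G. Thorbergsson. Curvature explosion in quotients and applications. {\em J. Differential Geom.}, 85:117--139, 2010.

\bibitem{MQ} D. G. Mixon and Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156, 2022.

\bibitem{PT} R. S. Palais and C.-L. Terng. A general theory of canonical forms. {\em Trans. Amer. Math. Soc.}, 300:771--789, 1987.

\bibitem{Steerneman} A. G. M. Steerneman. $G$-majorization, group-induced cone orderings, and reflection groups. {\em Linear Algebra Appl.}, 127:107--119, 1990.

\bibitem{Straume} E. Straume. On the invariant theory and geometry of compact linear groups of cohomogeneity $\le3$. {\em Differential Geom. Appl.}, 4:1--23, 1994.

\end{thebibliography}

\end{document}
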